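\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\TBP}{\textsc{Timely Bin Packing}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\PG}{Patient\text{-}Greedy}
\DeclareMathOperator{\AG}{Alternating\text{-}Greedy}
\newenvironment{prosealgorithm}[1]
  {\begin{quote}\textbf{\textit{#1}:}\ \ignorespaces}{\end{quote}}

\title{Online Timely Bin Packing with $k$ Item Sizes:\\
The Optimal Deterministic Ratio Is $2-\Theta(1/k)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online \TBP{}, every item must be packed between its arrival and its deadline, and a bin leaves as soon as it is packed. Chiang, Hon, Huang, and Yang recently gave an algorithm whose competitive ratio is $1$ for items of equal size, $3/2$ for sizes in $\{1/3,2/3\}$, and $2$ in general. We ask how the best deterministic ratio $c(k)$ depends on the number $k$ of distinct item sizes.

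We prove that $c(2)=3/2$ and that $2-1/k\le c(k)\le 2-1/(108k)$ for every $k$. The latter upper bound is achieved by one polynomial-time algorithm that knows neither $k$ nor the sizes. Its guarantee depends only on the number of sizes above $1/2$. When there are none, it is $3/2$-competitive, which is optimal. If at most one of the $k$ sizes lies in $(0,1/2]$, a second algorithm places the best ratio between $2-1/k$ and $2-1/(k+1)$.
\end{abstract}

\section{Introduction}

Classical online \textsc{Bin Packing} asks for an immediate decision about each item, and lets a bin stay open forever. Online \TBP{}, due to Khattar~\cite{khattar}, reverses both rules. An item may wait until its deadline, but a bin is filled and sent away in a single moment. The algorithm therefore has to decide which of the waiting items should leave with one that can wait no longer.

Consider a warehouse that sends out trucks. It may handle a great many shipments, yet store all of them in a few kinds of crates. This paper studies how much an online algorithm gains from having only a few item sizes.

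\subsection{Problem Definition}

An input $I$ is a finite sequence of items. Item $p$ has a size $s_p\in(0,1]$, an arrival time $a_p$, and a deadline $d_p\ge a_p$, all of which become known at time $a_p$. At any time $t$, an algorithm may \emph{pack} a bin with items of total size at most $1$ whose \emph{intervals} $[a_p,d_p]$ contain $t$. Nothing can be added to that bin later, and every item must be packed once. An item is \emph{pending} from its arrival until it is packed, and it is \emph{due} at time $d_p$. Arrivals at time $t$ precede all packing at time $t$.

We write $\mathcal A(I)$ for the number of bins used by an algorithm $\mathcal A$, and $\OPT(I)$, or just $\OPT$, for the offline minimum. We say that $\mathcal A$ is \emph{$c$-competitive} on a class of inputs if $\mathcal A(I)\le c\OPT(I)$ throughout the class. All online algorithms in this paper are deterministic. Let $c(k)$ be the infimum of all $c$ for which some online algorithm is $c$-competitive on the inputs with at most $k$ distinct sizes.

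An item or a size is \emph{large} if it exceeds $1/2$, and \emph{small} otherwise. For a given input, $\ell$ is the number of distinct large sizes and $L$ is the number of large items. We fix an optimal packing and let $F$ count its bins without a large item, so that
\[
\OPT=L+F.
\]
The \emph{volume} $w(X)$ of a set $X$ is its total size. Items are ordered by deadline, and then by their position in the input. We denote this order by $\preceq$, and a \emph{prefix} of a set always refers to it.

\subsection{Prior Work}

Khattar~\cite{khattar} proved a lower bound of $1.2$. Aminian~\cite{aminian} raised it to $3/2$ using only the sizes $1/3$ and $2/3$, and showed that equal-size items can be packed optimally online, so $c(1)=1$. Aminian also showed that packing by earliest deadline is optimal when items may be split. Giving each split item its own bin yields the $2$-competitive algorithm \emph{Discrete-Greedy}. (We quote these results as they are reported in~\cite{chhy}.)

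The work closest to ours is that of Chiang, Hon, Huang, and Yang~\cite{chhy}. Their algorithm \emph{Thrifty-Greedy} starts a bin whenever a pending item is due, and goes through the pending items in the order $\preceq$, adding each one that fits. Its ratio is $1$ for equal sizes, $3/2$ for sizes in $\{1/3,2/3\}$, and $2$ in general. They call the first two guarantees ``opportunistic'', since the algorithm is not told which kind of input it faces.

Neither algorithm beats $2$ on the class of inputs with two sizes. The tight example for Thrifty-Greedy uses only $\varepsilon$ and $1-\varepsilon$, and Discrete-Greedy has ratio $2$ already on small items of equal size~\cite[Section~3.2 and Appendix~A]{chhy}. Thrifty-Greedy also has ratio $2$ on the class of inputs with only small items, as we show in Appendix~\ref{app:thrifty}. We know of no earlier upper bound below $2$ for either class.

\subsection{Our Contributions}

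The three ratios in~\cite{chhy} concern one size, a particular pair of sizes, and arbitrarily many sizes. This suggests a question: is it the \emph{number} of sizes that governs the ratio, and can one algorithm take advantage of that number without knowing it? Our answer is the following.

\begin{theorem}\label{thm:main}
We have $c(2)=3/2$, and for every $k\ge1$,
\[
2-\frac1k\ \le\ c(k)\ \le\ 2-\frac1{108k}.
\]
\end{theorem}

The upper bounds hold however close the sizes are to $0$, $1/2$, or $1$. The lower bound holds even if the sizes are announced in advance. Letting $k$ grow, it also shows that $2$ cannot be beaten without some restriction on the input. We obtain the theorem by studying four settings.

\paragraph{Small items.}
In Section~\ref{sec:small}, we show that a new algorithm, $\PG$, is $3/2$-competitive when every item is small, whatever the number of sizes. This is optimal even for arbitrarily small items. The algorithm holds back an item that overflows a bin, so that it can share a bin with the next such item.

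\paragraph{One small size.}
In Section~\ref{sec:one}, we consider inputs with one small size and at most $k-1$ large sizes. We show that a second algorithm, $\AG$, is $(2-1/(k+1))$-competitive on them, and that no online algorithm is better than $(2-1/k)$-competitive.

\paragraph{Two sizes.}
In Section~\ref{sec:two}, we sharpen the analysis of $\AG$ and combine the two algorithms. This extends the ratio $3/2$ from the pair $\{1/3,2/3\}$ to every pair of sizes.

\paragraph{General inputs.}
In Sections~\ref{sec:general} and~\ref{sec:chains}, we show that $\PG$ uses at most $(2-1/(108\ell+27))\OPT$ bins on every input with $\ell$ large sizes. The small sizes are unrestricted.

The idea is as follows. When a large item $y$ overflows a bin, the algorithm may pack $y$ first and hold back more urgent items. If this saves nothing, then typically $\OPT$ has packed those urgent items with a large item strictly smaller than $y$. A ratio close to $2$ thus creates long chains of large items of decreasing size, but no such chain has more than $\ell$ items. Most of the technical work concerns sizes near $1/2$.

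\subsection{Other Related Work}

Classical online bin packing with two sizes was studied by Gutin, Jensen, and Yeo~\cite{gjy} and by Epstein and Levin~\cite{el}. Bin packing with delays~\cite{azar,epstein} charges for waiting in place of imposing deadlines. Offline \TBP{} is a clique partition problem on weighted interval graphs, for which Myung~\cite{myung} gave a $2$-approximation.

Chiang, Hon, Iwama, and Yang~\cite{chiy} consider deadlines when each item must be assigned to a bin on arrival, and prove a lower bound of $11/5$ in that model. Their adversary keeps the algorithm from knowing whether a deadline is early or late. Our lower bound combines this idea with the kinds of items used in the tight example of~\cite{chhy}.

\section{The Proposed Algorithms}\label{sec:algorithms}

We need one subroutine. To form the \emph{$\beta$-portion} of a set $X$, sort the items of $X$ of size at most $\beta$ by nonincreasing size, and take the longest initial segment of volume at most $\beta$. Either the portion contains all these items, or its volume exceeds $\beta/2$. Indeed, the first item left out is no larger than the portion, and together they exceed $\beta$.

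$\PG$ keeps its pending items in a \emph{queue} $Q$, which every item enters on arrival, and in a \emph{reserve}. The reserve consists of sets called \emph{parcels}, each of volume at most $5/8$.

\begin{prosealgorithm}{A round of Patient-Greedy}
If $w(Q)\le1$, pack all of $Q$ into one bin (no bin if $Q$ is empty), and call the round \emph{light}. Otherwise, remove from $Q$ its shortest prefix $Z$ with $w(Z)>1$. Let $A$ be the last item of $Z$, let $C=Z\setminus\{A\}$, and use the first rule that applies.
\begin{enumerate}
\item \emph{Merge.} Let $Y$ range over $C$, $\{A\}$, and the $3/8$-portion of $Z$. If $w(T\cup Y)\le1$ and $w(Z\setminus Y)\le1$ for some such $Y$ and some parcel $T$, pack these two sets into two bins.
\item \emph{Straight.} If $s_A\le5/8$, and in addition $w(C)>1/2$ or the reserve is nonempty, pack $C$ and make $\{A\}$ a parcel.
\item \emph{Reverse.} If $w(C)\le1/2$, pack $A$ with the longest prefix of $C$ that fits, and make the rest of $C$ a parcel.
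\item \emph{Double.} Pack $C$ and $\{A\}$ into two bins.
\end{enumerate}
\end{prosealgorithm}

\begin{prosealgorithm}{Patient-Greedy}
At any time, run rounds as long as some item of $Q$ is due, or the latest round was straight and its item $A$ is due. Afterwards, pack each parcel that contains a due item into its own bin. If such a parcel has volume at most $1/2$, \emph{top up} its bin with the $1/2$-portion of $Q$.
\end{prosealgorithm}

The algorithm meets all deadlines and runs in polynomial time. Note that every straight round is followed by another round while its parcel is still in the reserve.

The second algorithm is meant for inputs with at most one small size. Its queue $Q$ holds only the pending small items. To \emph{fill} a bin is to add the longest prefix of $Q$ that fits.

\begin{prosealgorithm}{Alternating-Greedy}
At any time, take steps as long as some item of $Q$ is due. Over the whole execution, the steps alternate between two kinds, starting with the first.
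\begin{enumerate}
\item \emph{Trial step.} Put a smallest pending large item into a new bin, breaking ties by $\preceq$, and fill the bin. We call this item \emph{tried}. If no large item is pending, do nothing.
\item \emph{Plain step.} Fill an empty bin.
\end{enumerate}
Afterwards, put each pending large item that is due into its own bin and fill that bin. We say that such an item \emph{expires}.
\end{prosealgorithm}

We analyze both algorithms by running them alongside $\OPT$. At each time, the arrivals come first, then the bins of $\OPT$, and then the actions of the online algorithm. Let $Q^*$ consist of the items that have entered $Q$ so far and that $\OPT$ has not yet packed. For an item $p$, let $Q_p$ and $Q^*_p$ be the sets of items $p'\preceq p$ in $Q$ and in $Q^*$. Define the \emph{lag} by
\[
\lambda=\max\Bigl\{0,\ \max_p\bigl(w(Q_p)-w(Q^*_p)\bigr)\Bigr\}.
\]
The next lemma is a quantitative form of the usual argument for packing by earliest deadline.

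\begin{lemma}\label{lem:lag}
The lag has the following properties.
\begin{enumerate}
\item[(a)] Arrivals and removals from $Q$ do not increase $\lambda$. A bin of $\OPT$ increases $\lambda$ by at most the volume it takes from $Q^*$.
\item[(b)] After the removal of all of $Q$, or of a prefix of volume at least $v$, the lag is at most $\max\{\lambda-v,0\}$.
\item[(c)] If an item of $Q$ is due when the online algorithm acts, then $\lambda>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. In (b), each $Q_p$ either becomes empty or loses volume at least $v$. In (c), the due item $p$ belongs to $Q_p$, while $Q^*_p$ is empty because $\OPT$ has already acted.
\end{proof}

\section{Performance Analysis}

We treat the four settings in the order in which they were introduced.

\subsection{Small Items}\label{sec:small}

We start with two facts about $\PG$ that hold for every input. Suppose it runs $R$ rounds, of which $G_1$ are light and $G_2$ are merge rounds. Allow two bins for each round, including the future bin of any parcel it creates. A light round uses at most one of them, and a merge round saves the bin of an earlier parcel. Hence
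\begin{equation}\label{eq:cost}
\PG(I)\le 2R-G_1-G_2.
\end{equation}
The second fact plays the role of Aminian's fractional bound.

\begin{lemma}\label{lem:rounds}
For every input, $R\le\OPT$.
\end{lemma}
\begin{proof}
Let $m$ be the number of bins packed by $\OPT$ so far, and $r$ the number of completed rounds. We show that $\lambda\le m-r$ at all times, which suffices since $\lambda\ge0$. By Lemma~\ref{lem:lag}(a), only a round can break this invariant. By Lemma~\ref{lem:lag}(b), round $r+1$ preserves it provided that $m>r$ when the round starts.

If an item of $Q$ is due, then $m-r\ge\lambda>0$. Otherwise, the item $A$ of round $r$ is due. Let $m'$ be the value of $m$ just before round $r$. At that moment $w(Q_A)>1$ and $\lambda\le m'-r+1$, so $w(Q^*_A)>r-m'$. By now, $\OPT$ has packed all these items, using at most $m-m'$ bins. Thus $m>r$ again.
\end{proof}

Now suppose that all items are small. In a round that is not light, $s_A\le1/2$ and so $w(C)>1/2$. Such a round is therefore a merge round or a straight round. The round after a straight round is light or is a merge round, since $Y=\{A\}$ fits with the parcel just created. So $G_1+G_2\ge R/2$, and
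\begin{equation}\label{eq:small}
\PG(I)\le \tfrac32R\le\tfrac32\OPT.
\end{equation}

For the lower bound, fix an integer $q\ge4$. We use the sizes $1/q$ and $2/q$; Aminian's bound concerns $q=3$. At time $1$, release $q-2$ items of size $1/q$ with deadline $1$, an item $x$ of size $1/q$ with deadline $2$, and an item $y$ of size $2/q$ with deadline $3$.
\begin{itemize}
\item If the algorithm packs at least two bins at time $1$, or leaves $x$ pending, release an item of size $1/q$ with interval $[3,3]$. The algorithm uses at least three bins. Two suffice if $x$ is packed at time $1$ and $y$ at time $3$.
\item Otherwise, $y$ is pending. Release $q-1$ items of size $1/q$ with interval $[2,2]$. The pending volume exceeds $1$, so the algorithm again uses at least three bins. Two suffice if $y$ is packed at time $1$ and $x$ at time $2$.
\end{itemize}
We have proved the following.

\begin{theorem}\label{thm:small}
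$\PG$ is $3/2$-competitive when all sizes are at most $1/2$. For every $\alpha>0$, no online algorithm has a smaller ratio on the inputs with at most two sizes, both at most $\alpha$.
\end{theorem}

\subsection{One Small Size}\label{sec:one}

Suppose that all small items have size $\sigma$. If $\AG$ takes $W$ plain steps, then it uses $L+W$ bins, so our task is to bound $W$.

The \emph{room} of a bin is the number of small items it can hold. This is $q=\lfloor1/\sigma\rfloor$ without a large item, and $q_b=\lfloor(1-s_b)/\sigma\rfloor$ with a large item $b$. Since $2q_b\sigma<1$, we have $q_b\le q/2$.

We maintain a counter $\Lambda$, initially $0$. Each bin of $\OPT$ adds its room to $\Lambda$. Each bin of $\AG$ subtracts its room, and a negative result is replaced by $0$. Lemma~\ref{lem:lag} gives $\lambda\le\sigma\Lambda$ at all times. In particular, $\Lambda>0$ just before every step.

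Count a bin of $\OPT$ as one \emph{unit} if it has a large item, and as two units otherwise. There are $L+2F$ units in total, and each adds at most $q/2$ to $\Lambda$. This implies the following observation.
\begin{itemize}
\item[$(*)$] Suppose a stretch of events starts with $\Lambda=0$, ends with $\Lambda>0$, and contains $j$ plain steps, none of which leaves $\Lambda=0$. Then it contains at least $2j+1$ units.
\end{itemize}

Cut the sequence of events after every plain step that leaves $\Lambda=0$, and after the last plain step. Discard what follows the last plain step, and call the other pieces \emph{blocks}. A block with $h$ plain steps also has $h$ trial steps. By $(*)$, it has at least $2h-1$ units before its last trial step. We call the block \emph{tight} if it has exactly $2h-1$ units in all.

\begin{lemma}\label{lem:tight}
In a tight block, $\OPT$ packs a large item $b$ that has already been tried. Moreover, the last trial step of the block either does nothing or tries an item strictly larger than $b$.
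\end{lemma}
\begin{proof}
The number of units is odd, so $\OPT$ packs a large item $b$ in the block. Like all the units of the block, this bin precedes the last trial step. We claim that from this bin to the end of the block, the algorithm packs no large item $b'$ with $s_{b'}\le s_b$.

Suppose it does so after $j\le h-1$ plain steps of the block. If the bin of $b'$ leaves $\Lambda>0$, then it subtracts its whole room $q_{b'}\ge q_b$. Just before the last plain step, we would have
\[
\Lambda\le(2h-2)\,\frac q2+q_b-q_{b'}-(h-1)q\le0,
\]
which is impossible. So the bin of $b'$ leaves $\Lambda=0$. By $(*)$, at least $2(h-1-j)+1$ units follow it in the block. At least $2j+1$ units precede it, by $(*)$ if $j\ge1$ and because of $b$ if $j=0$. This makes $2h$ units, a contradiction.

The claim gives the second statement. It also shows that $b$ is not pending at the last trial step, and that the algorithm packed $b$ before $\OPT$ did. Since $\OPT$ acts first at each time, this happened strictly before $d_b$. Hence $b$ was tried.
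\end{proof}

Give the large sizes the \emph{ranks} $1,\dots,\ell$, from largest to smallest. Consider a block with $h$ plain steps and $u$ units, and let $\rho$ be the total rank of the items tried in it. If the block is not tight, then
\[
(\ell+2)h+\rho\le(2\ell+2)h\le(\ell+1)u.
\]
If it is tight, Lemma~\ref{lem:tight} gives $\rho\le(h-1)\ell+\operatorname{rank}(b)-1$, and therefore
\[
(\ell+2)h+\rho\le(\ell+1)u+\operatorname{rank}(b).
\]
Different tight blocks have different items $b$, and each of these items was tried in some block. When we sum over all blocks, the terms $\rho$ thus cover the terms $\operatorname{rank}(b)$. We obtain $(\ell+2)W\le(\ell+1)(L+2F)$, so
\[
\AG(I)=L+W\le\Bigl(2-\frac1{\ell+2}\Bigr)(L+F).
\]

\begin{theorem}\label{thm:one}
Let $k\ge2$, and consider the inputs with one small size and at most $k-1$ large sizes. On this class, $\AG$ is $(2-1/(k+1))$-competitive, and no online algorithm has a ratio below $2-1/k$, even if it is told the sizes in advance.
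\end{theorem}
\begin{proof}
It remains to prove the lower bound. Fix a positive integer $M$, and define
\[
n_1=1,\qquad n_{j+1}=1+M(n_1+\dots+n_j)\quad(1\le j<k),\qquad \sigma=\frac1{kMn_k}.
\]
For each $j=1,\dots,k-1$, release $M$ large items of \emph{class $j$}, with size $1-n_j\sigma$ and interval $[0,1]$. For every $j\le k$, all the large items of classes below $j$ together have room for only $n_j-1$ items of size $\sigma$.

The adversary runs $kM$ phases. Each phase is given an open time interval $(\alpha,\beta)$, which is $(0,1)$ for the first phase. Choose times $\alpha<\tau<\delta_1<\dots<\delta_k<\delta_{k+1}=\beta$. At time $\tau$, release $n_k$ items of size $\sigma$, of which $n_j-n_{j-1}$ have deadline $\delta_j$, where $n_0=0$. The large items cannot carry them all, so the algorithm packs a bin without a large item during $[\tau,\delta_k]$. Let the \emph{level} of the phase be the least $j$ such that this happens during $[\tau,\delta_j]$. The next phase is given the interval $(\delta_j,\delta_{j+1})$.

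The spans $[\tau,\delta_j]$ of different phases are disjoint. The algorithm thus uses at least $kM$ bins without a large item, and at least $(2k-1)M$ bins in total.

In a phase of level $j\ge2$, the $n_{j-1}$ items with deadline at most $\delta_{j-1}$ are all packed with large items. One of these large items must have class at least $j-1$. Hence, for each $j$, at most $(k-j+1)M$ phases have level at least $j$. After sorting the phases by level, we can therefore label them with $1,\dots,k$ so that each label is used $M$ times and no phase has a label below its level.

We now pack the input offline. In a phase with label $i$, pack its first $n_i$ items at time $\tau$, together with a large item of class $i$ if $i<k$. This uses $kM$ bins and all the large items. An item left over from a phase of level $j$ has deadline at least $\delta_{j+1}$, so it is still available at the release time of the last phase. The small items have total volume $1$, so one more bin takes all the leftovers. The ratio is at least $(2k-1)M/(kM+1)$, which tends to $2-1/k$.
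\end{proof}

\subsection{Two Sizes}\label{sec:two}

With a single large size, the lower bound of Theorem~\ref{thm:one} is attained.

\begin{lemma}\label{lem:two}
$\AG$ is $3/2$-competitive on inputs with one small size and one large size.
\end{lemma}
\begin{proof}
Call a trial step \emph{covered} if $\OPT$ packs a large item between the algorithm's previous bin (or the start) and this step. We first show that there are at least as many tried items as covered steps.

Call a large item \emph{eligible} for a trial step if it has arrived by that step and its deadline is later than the deadline of every item that expired before that step. The pending large items at a trial step are exactly the eligible ones not yet tried. Through $\OPT$, the covered steps are matched to distinct eligible items. It thus suffices to show that the algorithm's choices form a maximum matching between trial steps and eligible items.

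Take a maximum matching that agrees with the algorithm before some trial step. If the algorithm does nothing at this step, no unused item is eligible, and the agreement continues. If it tries $b$, assign $b$ to this step. If $b$ was assigned to a later step, give that later step the item $b'$ formerly assigned to this step, if there was one. This is allowed because $d_{b'}\ge d_b$. The matching does not shrink, and the claim follows by induction.

Next, cut the sequence of events after every bin of the algorithm that leaves $\Lambda=0$, and after its last bin. Discard what follows the last bin, and call the other pieces \emph{periods}. Suppose a period has $h$ plain steps, $m$ tried items, $e$ expiring items, and $v$ covered steps. Suppose that in this period $\OPT$ packs $g$ bins with a large item and $f$ bins without one. Let $\pi,\pi'\in\{0,1\}$ indicate whether the next step is plain at the start and at the end of the period. We claim that
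\begin{equation}\label{eq:period}
2h+m+\pi'\le g+3f+v+\pi.
\end{equation}
If the period has no step, then $h=m=0$ and $\pi'=\pi$, so this holds. Otherwise, $\Lambda>0$ just before the last bin of the period, and all earlier bins of the algorithm in the period subtract their whole room. Let $q'\le q/2$ be the room beside a large item. There are two cases.
\begin{itemize}
\item The last bin comes from a plain step. Then $\pi'=0$, $m\le h$, and $gq'+fq>(h-1)q+(m+e)q'$. If $f\ge h$, then \eqref{eq:period} holds. If not, we get $g\ge2(h-f)+m+e-1$.
\item The last bin has a large item. Then $m\le h+1$ and $gq'+fq>hq+(m+e-1)q'$. If $f\ge h+1$, then \eqref{eq:period} holds. If not, we get $g\ge2(h-f)+m+e$.
\end{itemize}
In both remaining situations,
\[
g+3f\ge(2h+m+\pi')+(e+f-1).
\]
This proves \eqref{eq:period} unless $e=f=\pi=0$. In that case, the algorithm's first action in the period is a trial step. Since $\Lambda>0$ before it and $f=0$, this step is covered. So $v\ge1$, and \eqref{eq:period} holds again.

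Sum \eqref{eq:period} over all periods. The indicators telescope, starting from $\pi=0$, and $\sum v\le\sum m$ by the first part. Hence $2W\le L+3F$, which gives $L+W\le\frac32(L+F)$.
\end{proof}

\begin{theorem}\label{thm:two}
Some online algorithm is $3/2$-competitive on all inputs with at most two sizes, and this is optimal.
\end{theorem}
\begin{proof}
Run $\AG$. As soon as a second small size arrives, hand the queue to $\PG$ with an empty reserve.

First suppose that the switch never happens. If there is no small item, the packing is optimal. If there is no large item, the bound preceding Theorem~\ref{thm:one} applies with $\ell=0$. Otherwise, Lemma~\ref{lem:two} applies.

Now suppose that the switch happens, so that the input has no large item. Before the time of the switch, let the algorithm pack $W$ bins and $\OPT$ pack $m$ bins. Until then, $\Lambda$ is a positive multiple of $q$ before each plain step, so $\Lambda=q(m-W)$ and $\lambda\le\sigma\Lambda\le m-W$. The proof of Lemma~\ref{lem:rounds}, with $m-W$ in place of $m$, gives $R\le\OPT-W$. By the first inequality of~\eqref{eq:small}, the total cost is at most $W+\frac32R\le\frac32\OPT$.

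Optimality follows from Theorem~\ref{thm:small}.
\end{proof}

\subsection{General Inputs}\label{sec:general}

We return to $\PG$, now on an arbitrary input $I$. Let $D=2\OPT-\PG(I)$. By~\eqref{eq:cost},
\begin{equation}\label{eq:D}
D\ge2(\OPT-R)+G_1+G_2,
\end{equation}
and each of the three terms is nonnegative by Lemma~\ref{lem:rounds}.

In Section~\ref{sec:chains}, we single out certain rounds as \emph{good}. Let $\Delta$ be $\OPT$ minus the number of good rounds. We will prove two properties. The first says that almost all rounds are good when the ratio is close to $2$. The second says that this requires many large sizes.

\begin{lemma}\label{lem:many}
$\Delta\le27D$.
\end{lemma}

\begin{lemma}\label{lem:chains}
$\OPT\le(4\ell+1)\Delta$.
\end{lemma}

Together, they give $D\ge\OPT/(108\ell+27)$, which is the following theorem.

\begin{theorem}\label{thm:general}
On every input $I$ with $\ell$ distinct sizes above $1/2$,
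\[
\PG(I)\le\Bigl(2-\frac1{108\ell+27}\Bigr)\OPT(I).
\]
\end{theorem}

Consider an input with at most $k$ sizes. If all its items are large, $\PG$ is optimal, as it packs no empty bin. Otherwise $\ell\le k-1$, so $108\ell+27\le108k$. Theorem~\ref{thm:main} now follows from Theorems~\ref{thm:one}, \ref{thm:two}, and~\ref{thm:general}.

\section{Good Rounds and Decreasing Chains}\label{sec:chains}

This section proves Lemmas~\ref{lem:many} and~\ref{lem:chains}. We write $Z_r$, $C_r$, and $A_r$ for the objects of round $r$. A round that is not light is \emph{heavy} if $w(Z_r)>9/8$. Every double round is heavy, since it has $w(C)>1/2$ and $s_A>5/8$.

\subsection{Episodes and Good Rounds}

A round is \emph{opening} if the reserve is empty when it starts. An \emph{episode} consists of an opening round and all later rounds before the next opening round. An episode is \emph{simple} if it consists of one reverse round, and the top-up of its parcel leaves no small item in $Q$.

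The \emph{excess} of an episode is the sum of $w(Z_r)-1$ over its rounds that are not light, plus the volume used to top up its parcels. All these terms are nonnegative. Let $E$ be the total excess. The input has volume at least $R-G_1+E$ and at most $\OPT$, so
\begin{equation}\label{eq:E}
E\le\OPT-R+G_1.
\end{equation}

\begin{lemma}\label{lem:episode}
An episode that is not simple contains a light round, contains a merge round, or has excess greater than $1/8$.
\end{lemma}
\begin{proof}
Suppose the episode has no light round and no merge round, and number its rounds from $1$. If round $1$ is double, it is heavy and we are done. If round $1$ is reverse and is the only round, then its top-up leaves a small item behind, so the top-up has volume greater than $1/4$.

In all other cases, round $1$ creates a parcel $T_1$ that is still in the reserve at round $2$. The bin packed in round $1$ has volume greater than $1/2$. Indeed, an opening straight round has $w(C_1)>1/2$, and a reverse round packs the large item $A_1$.

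Any later round $i$ of the episode with $s_{A_i}\le5/8$ is straight. Its parcel $T_i=\{A_i\}$ is then in the reserve at round $i+1$, which belongs to the same episode. As the input is finite, there is a first round $m\ge2$ of the episode with $s_{A_m}>5/8$. For $2\le i\le m$, the merge with $T=T_{i-1}$ and $Y=C_i$ was not possible, so $w(T_{i-1})+w(C_i)>1$. Regrouping the items gives
\[
\sum_{i=1}^m w(Z_i)
=w(Z_1\setminus T_1)+\sum_{i=2}^m\bigl(w(T_{i-1})+w(C_i)\bigr)+s_{A_m}
>\frac12+(m-1)+\frac58=m+\frac18.\qedhere
\]
\end{proof}

A round is \emph{good} if it has one of the following two types.
\begin{itemize}
\item Type 1: It forms a simple episode, and the preceding episode, if any, is also simple.
\item Type 2: It is not an opening, light, merge, or heavy round, and its parcel is not used by a later merge round.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
By Lemma~\ref{lem:episode}, at most $G_1+G_2+8E$ episodes are not simple. Each prevents at most two opening rounds from being good, namely its own and the next one.

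Among the other rounds, at most $G_1+G_2$ are light or merge rounds, at most $8E$ are heavy, and at most $G_2$ lose their parcel to a merge. Altogether, at most $3G_1+4G_2+24E$ rounds are not good. By~\eqref{eq:E} and~\eqref{eq:D},
\[
\Delta\le(\OPT-R)+3G_1+4G_2+24E\le25(\OPT-R)+27G_1+4G_2\le27D.\qedhere
\]
\end{proof}

\subsection{Witnesses}

For each good round $r$, we find a large item $y_r\in Z_r$ and a \emph{witness} $X_r\subseteq Z_r\setminus\{y_r\}$ such that
\begin{equation}\label{eq:witness}
w(X_r)+s_{y_r}>1.
\end{equation}
In a reverse round, let $U_r$ be the shortest prefix of $C_r$ that does not fit with $A_r$. Its last item is the first item of the parcel. So no item of $U_r$ has a deadline later than the earliest deadline in the parcel.

\paragraph{Type 1.}
Take $y_r=A_r$ and $X_r=U_r$. For a round $i$ that forms a simple episode, let $t_i$ be the time at which its parcel is packed, and let $t_0=-\infty$. We call $(t_{r-1},t_r]$ the \emph{window} of round $r$. The windows are pairwise disjoint.

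The items of $X_r$ are small, since $w(C_r)\le1/2$. No small item remained in $Q$ at time $t_{r-1}$, so they all arrived after that time. Their deadlines are at most $t_r$. Hence $\OPT$ packs all of $X_r$ inside the window.

\paragraph{Type 2.}
Let $Y$ be the $3/8$-portion of $Z_r$. The reserve is nonempty, and $Y$ fits with every parcel. Since no merge was possible, $w(Z_r\setminus Y)>1$. As the round is not heavy, $w(Y)<1/8<3/16$, so $Y$ contains all items of $Z_r$ of size at most $3/8$. The other items have total volume in $(1,9/8]$, so there are exactly two of them. Call them $x_r$ and $y_r$, with $s_{x_r}\le s_{y_r}$, and let $X_r=\{x_r\}$. Then $y_r$ is large, $s_{x_r}>3/8$, and \eqref{eq:witness} holds.

\begin{lemma}\label{lem:outside}
If round $i$ has Type~2 and $x_i$ is small, then $\OPT$ packs $x_i$ outside all windows.
\end{lemma}
\begin{proof}
The parcel of round $i$ is packed at its earliest deadline. We first check that $d_{x_i}$ is no later than this time. In a straight round, this follows from $x_i\preceq A_i$. In a reverse round, $A_i$ is the only large item of $Z_i$, so $y_i=A_i$. Then $x_i\in U_i$, for otherwise $w(Z_i)\ge w(U_i)+s_{A_i}+s_{x_i}>11/8$.

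Now let $r$ be a round of Type~1. If $i>r$, then $x_i$ arrives after $t_r$, because no small item remained in $Q$ at that time. If $i<r$, then $i<r-1$, since round $r-1$ is opening and round $i$ is not. The parcel of round $i$ was packed before round $r-1$ started, so $d_{x_i}\le t_{r-1}$. In both cases, the interval of $x_i$ misses the window of $r$.
\end{proof}

\subsection{Counting the Chains}

\begin{proof}[Proof of Lemma~\ref{lem:chains}]
Let $N_1$ be the number of rounds of Type~1. Let $N_2$ and $N_3$ be the numbers of rounds of Type~2 in which $x_r$ is small and large, respectively. Put $N=N_1+N_2+N_3=\OPT-\Delta$. The sets $Z_r$ are disjoint, so $L\ge N+N_3$. Since $\OPT=L+F$, this means
\begin{equation}\label{eq:F}
N_3+F\le\Delta.
\end{equation}

We build a directed graph on the $L$ large items. For a good round $r$, draw an arc from $y_r$ to a large item $b$ in either of the following situations:
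\begin{itemize}
\item round $r$ has Type~1, $\OPT$ packs exactly one bin in its window, and this bin contains $b$;
\item round $r$ has Type~2, $x_r$ is small, and $\OPT$ packs $x_r$ with $b$.
\end{itemize}
In both situations, $b$ shares a bin with all of $X_r$, so $s_b<s_{y_r}$ by~\eqref{eq:witness}.

Different arcs start at different items. They also end at different items: the windows are disjoint, the small items $x_r$ are packed outside the windows, and a large item cannot share a bin with two of them. The graph is therefore a union of disjoint paths, possibly of a single item, along which the sizes strictly decrease. Each path has at most $\ell$ items.

It remains to count the paths. Let $P$ be the number of windows in which $\OPT$ packs at least two bins. Let $F_1$ be the number of windows in which it packs exactly one bin, and that bin has no large item. Let $F_2$ be the number of its bins that contain a small item $x_r$ but no large item. By Lemma~\ref{lem:outside}, $F_1+F_2\le F$.

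A bin holds at most two of the items $x_r$. So the $N_2$ small ones occupy at least $N_2-F_2$ bins, and at least $N_2-2F_2$ of them produce an arc. The windows contain at least $N_1+P$ further bins. Thus $\OPT\ge N_1+P+N_2-F_2$, that is, $P\le\Delta+N_3+F_2$. The number of arcs is at least
\[
(N_1-P-F_1)+(N_2-2F_2)\ \ge\ N-\Delta-2N_3-3F.
\]
The number of paths is $L=N+\Delta-F$ minus the number of arcs. By~\eqref{eq:F}, it is at most $2\Delta+2(N_3+F)\le4\Delta$. Hence $L\le4\ell\Delta$, and $\OPT=L+F\le(4\ell+1)\Delta$.
\end{proof}

\section{Conclusion}

We showed that the best deterministic ratio for online \TBP{} with $k$ sizes is $2-\Theta(1/k)$, and that one algorithm achieves this order for all $k$. The best ratio is exactly $3/2$ for two sizes, and also for arbitrarily many sizes that are all at most $1/2$.

We leave two questions open.
\begin{itemize}
\item Is $c(k)=2-1/k$ for every $k$? We know this only for $k\le2$. We have not optimized the constant $108$.
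\item What is the best ratio when arbitrarily many sizes are allowed, but all are at most some $\alpha\in(1/2,1)$? Our lower bounds above $3/2$ use sizes close to $1$.
\end{itemize}

\begin{thebibliography}{9}
\bibitem{aminian}
Aida Aminian. \emph{Algorithms for Timely Bin Packing, Fair TCP Acknowledgement, and Variants}. Master's thesis, York University, 2025.

\bibitem{azar}
Yossi Azar, Yuval Emek, Rob van Stee, and Danny Vainstein. The price of clustering in bin-packing with applications to bin-packing with delays. In \emph{Proc.\ SPAA}, 2019.

\bibitem{chhy}
Pei-Lin Chiang, Wing-Kai Hon, Ying-Chia Huang, and Li-Tzu Yang. Online timely bin packing revisited: A simpler algorithm with optimality in special cases. arXiv:2611.09611, 2026.

\bibitem{chiy}
Pei-Lin Chiang, Wing-Kai Hon, Kazuo Iwama, and Li-Tzu Yang. Online bin packing with dispatch deadlines. arXiv:2611.08792, 2026.

\bibitem{epstein}
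Leah Epstein. On bin packing with clustering and bin packing with delays. arXiv:1908.06727, 2019.

\bibitem{el}
Leah Epstein and Asaf Levin. More online bin packing with two item sizes. \emph{Discrete Optimization} 5, 2008.

\bibitem{gjy}
Gregory Gutin, Tommy Jensen, and Anders Yeo. On-line bin packing with two item sizes. \emph{Algorithmic Operations Research} 1, 2006.

\bibitem{khattar}
Zhadyra Khattar. \emph{Online Timely Bin Packing}. Master's thesis, Utrecht University, 2023.

\bibitem{myung}
Young-Soo Myung. On the clique partitioning problem in weighted interval graphs. \emph{Theoretical Computer Science} 396, 2008.
\end{thebibliography}

\appendix
\section{A Lower Bound for Thrifty-Greedy}\label{app:thrifty}

We show that Thrifty-Greedy is no better than $2$-competitive when all items are small. Fix $n$ and let $\eta_i=4^{i-n-6}$. The input has two kinds of items.
\begin{itemize}
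\item For $1\le i\le n$, an item $p_i$ of size $1/2-\eta_i$ with interval $[i-7/2,\,i]$.
\item For $1\le j<i\le\min\{j+3,n\}$, an item $e_{j,i}$ of size $2\eta_i$ with interval $[j-1/2,\,i-1/2]$.
\end{itemize}

By induction, Thrifty-Greedy packs its $j$th bin at time $j$. Its pending items are then $p_j$ and the items $p_i$ and $e_{j,i}$ with $j<i\le\min\{j+3,n\}$. It packs $p_j$ and every $e_{j,i}$. It skips each of the other items $p_i$, because $e_{j,i}$ is scanned earlier and
\[
(1/2-\eta_j)+2\eta_i+(1/2-\eta_i)>1.
\]
So it uses $n$ bins.

Offline, use one bin at time $2m-1/2$ for each $m=-1,0,\dots,\lfloor n/2\rfloor$. Put into it $p_{2m+2}$, $p_{2m+3}$, and all $e_{j,i}$ with $i\in\{2m,2m+1\}$, omitting items that do not exist. All their intervals contain this time, and the items fit because $6\eta_{2m}+6\eta_{2m+1}\le\eta_{2m+2}+\eta_{2m+3}$. Thus $\OPT\le n/2+2$, and the ratio tends to $2$ as $n$ grows.

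\end{document}
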